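# Decompositions of sortedness constraints need size (2−ε)ⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rusu (2015) proved that finding a support for the sort$(U,V)$ constraint is NP-hard, even when the variables in $U$ have disjoint domains. We determine the exponential cost of propagating this constraint by decomposition. With $n$ variables in each list and values in $[1..L]$, there is a CNF formula of size $O(2^n nL)$ on which unit propagation fails exactly when no support exists. We show that the base 2 is optimal, already for domains of polynomial size. For every $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$ such that, for large $n$ and $L\ge n^{c_\varepsilon}$, every such formula has size at least $(2-\varepsilon)^n$. The bound uses no complexity assumption, allows auxiliary variables, and holds for disjoint domains. It also applies to arc consistency on table constraints, to monotone circuits, and to the constraints sort$(U,V,P)$ and keysorting$(U,V,1,P)$.

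## 1 Introduction

A global constraint is often implemented by a decomposition into clauses or small constraints, on which the solver runs its usual propagation. One then wants to know how large the decomposition must be if no pruning is to be lost. Bessiere, Katsirelos, Narodytska and Walsh [5] showed that, up to a polynomial, this is a question about monotone circuits.

We study it for the sortedness constraints sort$(U,V)$ [16], sort$(U,V,P)$ [19] and keysorting$(U,V,Keys,P)$ [4]. The first is tractable on intervals [15], but Rusu [18] showed that all three are NP-hard on general domains, even if the domains in $U$ are disjoint. NP-hardness does not say whether dynamic programming over the $2^n$ subsets of $U$ can be improved. The usual evidence for such a barrier was the Set Cover Conjecture [9], which recent preprints refute [8, 14].

Some unconditional bounds follow from earlier work. Bipartite perfect matching is a special case of finding a support, so monotone lower bounds for matching, such as the $n^{\Omega(\log n)}$ of Razborov [17] and the $2^{n^{1/3-o(1)}}$ of Cavalar et al. [7], apply to decompositions of sort$(U,V)$. Lifting theorems [10] give exponential bounds for other monotone functions, but we know of no way to transfer them without a loss in the exponent. Jerrum and Snir [13] obtained the base 2 for the permanent, but for monotone arithmetic circuits, whose lower bounds do not carry over to Boolean ones.

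Here we prove that the optimal base for decompositions of sortedness constraints is exactly 2: detecting every failure requires size $(2-\varepsilon)^n$, on domains of size polynomial in $n$ with a degree depending on $\varepsilon$. The result concerns decompositions and monotone circuits, and not arbitrary algorithms.

The proof uses the approximation method [17, 1], and has to avoid three losses. Set partitioning must be encoded with only $o(n)$ additional variables. The sunflower lemma must handle a gate that remembers the union of many sets but not the sets themselves, as dynamic programming does. Finally, unrolling unit propagation into a circuit as in [5] may square the size, so we work directly with circuits that have cycles.

Section 2 contains the definitions and the upper bound. Section 3 builds the hard instances, and Section 4 proves that they need large monotone networks. The results on the three constraints are derived in Section 5, and Section 6 concludes.

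## 2 Constraints and decompositions

We write $[r]=\{1,\dots,r\}$. Logarithms are in base 2, and $H$ is the binary entropy function.

Let $U=(u_1,\dots,u_n)$ and $V=(v_1,\dots,v_n)$ be lists of variables, each variable $z$ having a domain $Dom(z)\subseteq[1..L]$. A *support* of a constraint is a satisfying assignment that takes its values in the domains.

- sort$(U,V)$ requires $V$ to be the nondecreasing rearrangement of $U$.
- sort$(U,V,P)$ also records a sorting permutation in $n$ variables $P$. It does not matter here whether $P$ is the permutation or its inverse.
- keysorting$(U,V,1,P)$, which we take with tuples of length one, also requires this permutation to keep equal values in their original order.

Consider a CNF formula $\Phi$ with a Boolean variable $\langle z,t\rangle$ for each variable $z$ and value $t$, and any number of auxiliary variables. Given the domains, *unit propagation* starts from the literals $\neg\langle z,t\rangle$ with $t\notin Dom(z)$. It derives a literal of a clause once the negations of all the other literals are derived. It *fails* if the negations of all the literals of some clause are derived.

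We call $\Phi$ a *CNF decomposition* if, for all non-empty domains, unit propagation fails exactly when there is no support. Its size is its number of literal occurrences. Any clauses that encode the domains themselves are counted in $\Phi$. A decomposition enforcing domain consistency in the sense of [5] satisfies this definition.

Similarly, a *table decomposition* is a set of constraints given by lists of allowed tuples, possibly with auxiliary variables, on which arc consistency empties a domain exactly when there is no support. Its size is the total number of entries in the tables.

A *monotone network* has $G$ nodes, one of which is the output. Each node is an input, a constant, or the $\wedge$ or $\vee$ of two nodes. Cycles are allowed. Every node $g$ has value $g^0=1$ at time 0. At time $t+1$, inputs and constants take their own values, and every other node applies its operation to the values of its arguments at time $t$. The values $g^t$ never increase, so by time $G$ they reach the greatest solution of the node equations. The result is the value of the output at time $G$. A monotone circuit is a network without cycles.

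**Claim 1.** *For a CNF or table decomposition of size $s$, there is a monotone network with $O(s)$ nodes, whose inputs are the bits $[t\in Dom(z)]$, that returns 1 exactly when propagation does not fail.*

**Proof.** For a formula, let $g_\lambda$ mean that the literal $\lambda$ is not derived. These bits are the greatest solution of
$$g_\lambda=s_\lambda\wedge\bigwedge_{\text{clauses }\Gamma\ni\lambda}\ \bigvee_{\lambda'\in\Gamma\setminus\{\lambda\}}g_{\neg\lambda'},$$
where $s_\lambda=[t\in Dom(z)]$ if $\lambda=\neg\langle z,t\rangle$, and $s_\lambda=1$ otherwise. The output is $\bigwedge_\Gamma\bigvee_{\lambda\in\Gamma}g_{\neg\lambda}$. Sharing the prefix and suffix disjunctions of each clause gives $O(s)$ nodes.

For tables, use a node for each tuple and for each variable-value pair that occurs. A tuple survives if all its values do. A value survives if it is initially present and belongs to a surviving tuple in every constraint on its variable. The greatest solution is the arc consistent closure, and the output tests that each variable keeps a value. ∎

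**Claim 2.** *Each of the three constraints has a CNF decomposition of size $O(2^n nL)$.*

**Proof.** Let $M(i,j,t)$ say that $t\in Dom(u_i)\cap Dom(v_j)$ and, if $P$ is present, that its domains allow $u_i$ to be matched with $v_j$. Put $R(\emptyset,t)=1$. For non-empty $S\subseteq[n]$, put $R(S,0)=0$ and
$$R(S,t)=R(S,t-1)\vee\bigvee_{i\in S}\big(R(S\setminus\{i\},t)\wedge M(i,|S|,t)\big).$$
Then $R(S,t)$ says that the variables indexed by $S$ can fill the first $|S|$ positions with sorted values at most $t$. So $R([n],L)$ decides the first two constraints.

For keysorting, scan the pairs $(t,i)$ in lexicographic order instead. A set $S$ is reachable after $(t,i)$ if it was reachable before, or if $i\in S$, $M(i,|S|,t)$ holds and $S\setminus\{i\}$ was reachable before.

Both recurrences give monotone circuits of size $O(2^n nL)$. Write clauses saying that each gate implies the conjunction or disjunction of its arguments, and assert the output. If the circuit returns 0, propagation falsifies all the gates of value 0 and fails. Otherwise the values of the gates satisfy the formula, so propagation does not fail. ∎

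## 3 Links between sortedness, set partitioning and linear equations

Fix $\eta\in(0,1/4)$. The following constants depend only on $\eta$, and are chosen in the order given.

- $C=2+\log(1/\eta)$, $B=C+6$, $\alpha=2^{-2C-7}$, $\mu=\eta\alpha/16$, $\theta=\mu/(7C)$ and $D=\lceil 6B/\mu\rceil$.
- $\zeta>0$ and then $\xi>0$ are small enough that $\zeta^\theta$ and $\xi^\zeta$ are at most $2^{-2D(C+2)-2}$.
- $\delta>0$ is small enough that, for all large $N$,
$$\binom{N+\lfloor D\delta N/\xi\rfloor}{N}\sum_{j\le\delta N}\binom Nj<2^{\mu N/3}.\tag{1}$$
- $D'=\max(D,\lceil 2^{2B/\delta}\rceil)$, $q$ is a prime larger than $D'$, and $\beta=\frac12\min\big(\mu,\frac1{2D'}\big)$.

The size of the construction is governed by an integer $h$. All the claims below are for large $h$, and asymptotic notation refers to $h\to\infty$. Put
$$\Delta=\lceil(3/\beta)\log h\rceil,\quad N=h\Delta,\quad r_0=\lceil\eta h\rceil,\quad r=h-r_0,\quad k=\lfloor\alpha h\rfloor,\quad p=2^{-\eta\Delta}.$$
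Let $\ell$ be the least integer with $r^\ell\ge(2/\eta)^\Delta$, and put $K=r^\ell$ and $m=rK$. Then
$$\ell=O(1),\qquad h=o(N),\qquad m\le2^{C\Delta},\qquad 2^\Delta\ge 1/p\ge2^{\beta\Delta}\ge h^3.$$

Let $E$ be a set of $N$ elements, arranged in $\Delta$ columns of size $h$. A *transversal* is a set with one element in each column. We use $r$ families $F_1,\dots,F_r$, each made of $K$ transversals, and call these $m$ indexed sets the *members*. The characteristic vector of $S$ is $\mathbf 1_S\in\mathbb F_q^E$. A *relation* is an identity $\sum_S a_S\mathbf 1_S=0$ between members, and its *length* is its number of non-zero coefficients.

**Claim 3.** *The families can be chosen so that:*

*a) if $R\subseteq E$ has $s\ge r_0$ elements in every column, then the number of members of each $F_i$ contained in $R$ is between $\frac12K(s/h)^\Delta$ and $2K(s/h)^\Delta$;*

*b) no relation has length between 1 and $2k$;*

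*c) no relation of length at most $2Dh$ contains $\lceil\theta h\rceil$ members whose coefficients are non-zero and take no value more than $\xi h$ times.*

**Proof.** Choose the members independently and uniformly. We show that each property fails with probability $o(1)$.

a) The expected number is $K(s/h)^\Delta\ge2^\Delta\ge h^3$. By the Chernoff bound, the total probability of failure is at most $2r2^N\exp(-h^3/8)$.

For the other two properties, fix the coefficients. In one column, each member with a non-zero coefficient is a ball, labelled by this coefficient and thrown into one of $h$ bins. A relation requires the labels in every bin to sum to zero. The columns are independent.

b) With $t\le2k$ balls, no ball may be alone, so at least $t/2$ balls fall into an already occupied bin. This has probability at most $2^t(t/h)^{t/2}\le(8\alpha)^{t/2}=2^{-(C+2)t}$ per column. There are at most $(qm)^t\le2^{(C+1)\Delta t}$ choices of coefficients. The total is at most $\sum_{t\ge1}2^{-\Delta t}$.

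c) Mark the $\lceil\theta h\rceil$ balls in question. They occupy fewer than $\zeta h$ bins with probability at most $2^h\zeta^{\theta h}$.

Otherwise, some $\lceil\zeta h\rceil$ marked balls lie in distinct bins. Select them, in one of at most $2^h$ ways, and throw all the other balls first. For the selected balls to cancel all the sums while lying in distinct bins, the number of bins with current sum $-a\ne0$ must equal the number of selected balls labelled $a$. This number is at most $\xi h$. So each selected ball falls into a suitable bin with probability at most $\xi$.

The probability per column is therefore at most $2^h(\zeta^{\theta h}+\xi^{\zeta h})\le2^{-2D(C+2)h}$. There are at most $(2qm)^{2Dh}\le2^{2D(C+1)N}$ choices of coefficients and marks, so the total is at most $2^{-2DN}$. ∎

Fix such families. We give the members *addresses*, by a bijection $F_i\to[r]^\ell$ for each $i$. A tuple $x=(S_1,\dots,S_r)\in F_1\times\dots\times F_r$ is *rainbow* if, for each $\lambda\in[\ell]$, the $\lambda$-th digits of its $r$ addresses are all different.

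Given $E_0\subseteq E$, let $X$ be the set of rainbow tuples that partition $E_0$. For $x\in X$ and a partition $\Pi$ of $[r]$, the *pattern* $x[\Pi]$ consists of $\Pi$ and of the unions $T_I=\bigcup_{i\in I}S_i$, for $I\in\Pi$. We say that $x$ *matches* this pattern. A pattern is *wide* if all its classes have size at most $r/2$.

**Claim 4.** *The set $E_0$ and the addresses can be chosen so that $X\ne\emptyset$ and each wide pattern is matched by at most a fraction $2^{-(1-\eta-3H(\eta)-o(1))N}$ of $X$.*

**Proof.** Let $Q=\binom h{r_0}$, so that $h!/r_0!=r!\,Q$. Choosing the members one at a time, Claim 3a gives at least
$$\Big(\frac K{2h^\Delta}\Big)^r(r!\,Q)^\Delta$$
tuples of pairwise disjoint members. They have at most $Q^\Delta$ different unions. Let $E_0$ be the most frequent one.

With independent random bijections as addresses, each tuple is rainbow with probability $(r!/r^r)^\ell\ge3^{-r\ell}$. So for some choice of addresses,
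$$|X|\ge3^{-r\ell}\Big(\frac K{2h^\Delta}\Big)^r(r!)^\Delta.$$

Now take a wide pattern. While it has at least four classes, merge the two smallest. This leaves classes of sizes $r_1,r_2,r_3\le r/2$, one of which may be zero. Choose the members of a class one at a time inside its prescribed union. When $s$ elements per column remain, enlarge the remaining set to $s+r_0$ elements per column and apply Claim 3a. The number of matching tuples is at most
$$\Big(\frac{2K}{h^\Delta}\Big)^r\prod_{j=1}^3\Big(\frac{(r_j+r_0)!}{r_0!}\Big)^\Delta\le\Big(\frac{2K}{h^\Delta}\Big)^r(r_1!\,r_2!\,r_3!\,Q^3)^\Delta.$$

The expansion of $(r_1/r+r_2/r+r_3/r)^r=1$ has at most $(r+1)^2$ terms, and the largest has exponents $r_1,r_2,r_3$. Since each $r_j/r\le1/2$, it follows that $r_1!r_2!r_3!/r!\le(r+1)^22^{-r}$. The fraction is thus at most
$$4^r\,3^{r\ell}\,(r+1)^{2\Delta}\,Q^{3\Delta}\,2^{-r\Delta}.$$
The first three factors are $2^{o(N)}$, while $Q^\Delta=2^{(H(\eta)+o(1))N}$ and $r\Delta=(1-\eta-o(1))N$. ∎

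We now build an instance of sort$(U,V)$ with $r(\Delta+2\ell)$ variables in each list.

- $U$ contains an *element variable* $el_e$ for each $e\in E_0$, and *opening* and *closing variables* $op_{\lambda,a}$ and $cl_{\lambda,a}$ for $\lambda\in[\ell]$ and $a\in[r]$.
- $V$ consists of $r$ consecutive blocks. Block $i$ is, in this order,
$$op'_{i,1},\dots,op'_{i,\ell},\quad el'_{i,1},\dots,el'_{i,\Delta},\quad cl'_{i,\ell},\dots,cl'_{i,1}.$$

The domains are described by a word whose letters are pairs in $U\times V$. Let the member of $F_i$ with address $\pi$ be $\{e_1,\dots,e_\Delta\}$. If it is contained in $E_0$, put
$$W_i(\pi)=(el_{e_1},el'_{i,1})\cdots(el_{e_\Delta},el'_{i,\Delta}),$$
and otherwise let $W_i(\pi)$ be empty. For an address prefix $\pi$ of length $\lambda-1<\ell$, let $W_i(\pi)$ be the concatenation, for $a=1,\dots,r$, of the words
$$(op_{\lambda,a},op'_{i,\lambda})\ \ W_i(\pi a)\ \ (cl_{\lambda,a},cl'_{i,\lambda}).$$
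Let $W=W_1(\emptyset)\cdots W_r(\emptyset)$. If the $t$-th letter of $W$ is $(u,v)$, we put the value $t$ in $Dom(u)$ and $Dom(v)$, and in no other domain. The domains in $U$ are therefore pairwise disjoint, and each domain in $V$ has at most $K$ values.

Given a set $\mathcal A$ of *available* members, the instance $\mathcal I(\mathcal A)$ is obtained by deleting the values that come from the words of the unavailable members.

Nested selectors also appear in the composition for Disjoint Factors in [6]. Here the same selector variables serve all the blocks, which is why $2r\ell=o(N)$ of them suffice.

**Example.** With $r=2$ and $\ell=1$, and showing only the $U$-part of the selector letters, the word of block $i$ is
$$op_{1,1}\ W_i(1)\ cl_{1,1}\ op_{1,2}\ W_i(2)\ cl_{1,2}.$$
Block 1 could mix elements of its two members by using $op_{1,1}$ and $cl_{1,2}$. But block 2 would then be left with $op_{1,2}$ and $cl_{1,1}$, which appear in the wrong order.

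**Claim 5.** *$\mathcal I(\mathcal A)$ has a support if and only if some tuple of $X$ consists of available members.*

**Proof.** A support is the same as a subsequence of undeleted letters that lists $V$ in order and uses each variable of $U$ once. Given an available tuple of $X$, take the words of its members and the opening and closing letters that enclose them. This is such a subsequence, because the tuple is a rainbow partition of $E_0$.

Conversely, take such a subsequence. We show by induction on $\lambda$ that each block $i$ has a prefix $\pi_i$ of length $\lambda$ such that the letters chosen strictly between $op'_{i,\lambda}$ and $cl'_{i,\lambda}$ lie in $W_i(\pi_i)$. For $\lambda=0$, this is the fact that all the letters of block $i$ lie in $W_i(\emptyset)$.

Assume the statement for $\lambda-1$. Let $op'_{i,\lambda}$ and $cl'_{i,\lambda}$ be paired with $op_{\lambda,a_i}$ and $cl_{\lambda,a'_i}$. Both letters lie in $W_i(\pi_i)$, in this order, so $a_i\le a'_i$. Each variable of $U$ is used once, so $(a_i)$ and $(a'_i)$ are both permutations of $[r]$. Their sums are equal, and hence $a_i=a'_i$ for all $i$. The prefixes $\pi_ia_i$ prove the statement for $\lambda$.

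For $\lambda=\ell$, each block uses the whole word of one available member. These members partition $E_0$, and we have seen that their digits form permutations. ∎

We use two kinds of sets $\mathcal A$.

- A *positive input* is a tuple $x\in X$. Only its $r$ members are available.
- A *negative input* is a pair $y=(w,b)\in\mathbb F_q^E\times\mathbb F_q^r$ with $b([r])=w(E_0)+1$, where $w(T)$ and $b(I)$ denote sums of coordinates. A member $S\in F_i$ is available when $w(S)=b_i$.

By Claim 5, a positive input has a support. A negative input has none, since an available partition of $E_0$ would give $w(E_0)=b([r])$. The negative inputs are a version modulo $q$ of the odd cuts used for matching [17, 7]. Probabilities over $y$ refer to the uniform distribution, under which $w$ is uniform.

**Remark 1.** Gaussian elimination distinguishes the two kinds of inputs in polynomial time. It suffices to ask whether $\mathbf 1_{E_0}$ is a combination of available members whose coefficients sum to 1 in each family. The lower bound below therefore does not come from the NP-hardness of these instances.

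## 4 The construction requires large monotone networks

We first prove that a random combination of few members is almost unbiased in almost every direction. Call a vector of $\mathbb F_q^E$ *short* if it is a linear combination of at most $h$ members. Let $\psi(a)=\exp(2\pi\mathrm i a/q)$. For a random vector $Z$, let $\widehat Z(w)=\mathbb E\,\psi(w\cdot Z)$. For independent copies $Z_j$ of $Z$, orthogonality gives
$$\mathbb E_w|\widehat Z(w)|^{2d}=\Pr[Z_1+\dots+Z_d=Z_{d+1}+\dots+Z_{2d}].\tag{2}$$

**Claim 6.** *Every set of at least $2^{\mu N}$ short vectors has a non-empty subset whose uniform random element $Y$ satisfies $\mathbb E_w|\widehat Y(w)|^{2D'}\le2^{-BN}$.*

**Proof.** Fix for each vector a representation using at most $h$ members, all with non-zero coefficients. Give each member $S$ an independent random colour $\chi(S)\in\mathbb F_q\setminus\{0\}$. With probability at least $q^{-h}$, all the coefficients of a given representation equal the colours of their members. Fix $\chi$ so that this holds for a fraction at least $q^{-h}$ of the vectors, and keep only these.

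A colour is *frequent* in a representation if more than $\xi h/D$ of its members have that colour. Losing a further factor $2^q$, we may assume that all the representations have the same set $A$ of frequent colours. Then $|A|\le D/\xi$, and at least $2^{2\mu N/3}$ vectors remain.

The *rare part* of a vector is the set of members of its representation whose colour is not in $A$. One of the following two cases occurs.

*Case 1: there are at least $2^{\mu N/3}$ different rare parts.* Keep one vector for each rare part, and let $Y$ be uniform on these. Fix $Y_{D+1},\dots,Y_{2D}$, and let $\mathcal R$ be the set of at most $Dh$ members that they use.

Suppose that $Y_1+\dots+Y_D=Y_{D+1}+\dots+Y_{2D}$. This gives a relation of length at most $2Dh$. Fix $j\le D$, and consider the members $S\notin\mathcal R$ in the rare part of $Y_j$. Each has coefficient $\nu\chi(S)$ in the relation for some $1\le\nu\le D$, and this is non-zero because $D<q$. For each $\nu$, a given value arises from at most $\xi h/D$ of these members. So no value occurs more than $\xi h$ times among them, and by Claim 3c there are fewer than $\theta h$ of them.

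At most $2^{Dh}(m+1)^{\theta h}\le2^{\mu N/6}$ rare parts have fewer than $\theta h$ members outside $\mathcal R$. Since $Y_1,\dots,Y_D$ are independent, the equality has probability at most $2^{-\mu ND/6}\le2^{-BN}$. The claim follows from (2), since $|\widehat Y|\le1$ and $D'\ge D$.

*Case 2: a set $\mathcal Z$ of at least $2^{\mu N/3}$ vectors has a common rare part.* Order the coordinates. For $J\subseteq E$, a *$J$-tree* is a non-empty set of vectors in which every prefix ending just before a coordinate $e$ has exactly two continuations at $e$ if $e\in J$, and exactly one otherwise. Let $\mathcal Z_J$ be the set of restrictions to $J$ of the vectors of $\mathcal Z$. We use the following variant of order shattering [3], valid for any set of vectors:
$$|\mathcal Z|\le\sum_{J:\ \mathcal Z\text{ contains a }J\text{-tree}}|\mathcal Z_J|.\tag{3}$$

The proof is by induction on the number of coordinates, the case of no coordinate being trivial. Split $\mathcal Z$ according to the value of the first coordinate $e$, and apply (3) to each part, on the other coordinates. If exactly one part contains a $J$-tree, then so does $\mathcal Z$, and this part contributes at most $|\mathcal Z_J|$ for $J$. If several parts do, then $\mathcal Z$ contains a $(J\cup\{e\})$-tree, and together they contribute at most $|\mathcal Z_{J\cup\{e\}}|$. This proves (3).

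In our case, the restriction of a vector to $J$ is determined by giving, for each $e\in J$ and $a\in A$, the number of its members of colour $a$ that contain $e$. These numbers sum to at most $N$, so $|\mathcal Z_J|\le\binom{N+|A||J|}{N}$. By (1) and (3), $\mathcal Z$ contains a $J$-tree with $|J|>\delta N$. Let $Y$ be uniform on this tree.

Expose $2D'$ copies of $Y$ one coordinate at a time. At a coordinate of $J$, copy $j$ makes a fair choice between two values that differ by some $d_j\ne0$. By Fourier inversion and Hölder's inequality, as in [12], the equation in (2) holds at this coordinate with conditional probability at most
$$\frac1q\sum_{a=0}^{q-1}\prod_{j=1}^{2D'}\Big|\cos\frac{\pi ad_j}q\Big|\le\frac1q\sum_{a=0}^{q-1}\cos^{2D'}\frac{\pi a}q=4^{-D'}\binom{2D'}{D'}\le\frac1{\sqrt{D'}}.$$
The equality uses $q>D'$. The moment is therefore at most $(D')^{-\delta N/2}\le2^{-BN}$. ∎

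**Claim 7.** *Let $Z$ be a random short vector that takes no value with probability more than $2^{-2\mu N}$. Then*
$$\Pr_w\big[\,|\widehat Z(w)|>2^{-\beta N}\big]\le2^{-(B-1)N}.$$

**Proof.** Start with the distribution of $Z$. As long as at least $2^{\mu N}$ vectors have positive mass, take a subset of them given by Claim 6, and subtract the largest possible multiple of its uniform distribution. Each step removes a vector. The mass left at the end is at most $2^{-\mu N}$.

Thus $|\widehat Z|\le2^{-\mu N}+|f|$, where $f$ is a non-negative combination, of total weight at most 1, of functions $\widehat Y$ from Claim 6. By convexity, $\mathbb E_w|f|^{2D'}\le2^{-BN}$. By Markov's inequality, $|f|\le2^{-N/(2D')}$ except with probability $2^{-(B-1)N}$. Finally, $2^{-\mu N}+2^{-N/(2D')}\le2^{-\beta N}$. ∎

We now describe the objects that will approximate the nodes of a network. A class of a partition of $[r]$ is *big* if it has at least $k$ elements. A partition is *normal* if every class is big or a singleton. The *normalisation* $\Pi^*$ of $\Pi$ splits all the other classes into singletons.

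The pattern $x[\Pi]$ determines $x[\Pi^*]$. Indeed, two different ways to obtain the union of a class of size less than $k$ would give a relation forbidden by Claim 3b.

For a normal partition, put
$$\operatorname{cost}(\Pi)=2\cdot(\text{number of singletons})+k\cdot(\text{number of big classes})\le2r.$$
Splitting a big class into $j$ singletons and $s$ big classes raises the cost by $2j+(s-1)k$. This is at least $k$ unless $s=1$, because $s=0$ implies $j\ge k$.

The pattern $x[\Pi']$ *refines* $x[\Pi]$ when $\Pi'$ refines $\Pi$. A pattern is *narrow* if its partition is normal and has a class of size more than $r/2$, called the *giant* class. For a narrow pattern $\tau$ on $\Pi$ and a negative input $y=(w,b)$, define
$$f_\tau(I)=b(I)-w(T_I)-[I\text{ is giant}],\qquad I\in\Pi.$$
These values always sum to zero. We say that $y$ *satisfies* $\tau$ if they are all zero. We need three facts.

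*A1.* If a narrow $\tau$ refines a narrow $\kappa$, then $f_\kappa(I)$ is the sum of $f_\tau$ over the classes inside $I$, since the giant class of $\tau$ lies in that of $\kappa$. In particular, an input satisfying $\tau$ satisfies $\kappa$.

*A2.* Each narrow pattern is satisfied with probability at least $q^{-r}$, since the $b_i$ outside the giant class are uniform, and independent of each other and of $w$.

*A3.* There are at most $r^rm^r\le2^{(C+1)N}$ patterns.

Let $\kappa$ be a narrow pattern on $\Pi_0$. Let $\mathcal T$ be a non-empty set of narrow patterns that refine $\kappa$ and have a common partition $\Pi\ne\Pi_0$. Adapting the notion used in [2], we call $\mathcal T$ *spread over* $\kappa$ if the following holds. For every normal partition $\Pi_1$ between $\Pi_0$ and $\Pi$, each pattern on $\Pi_1$ is refined by at most a fraction $p^{\operatorname{cost}(\Pi_1)-\operatorname{cost}(\Pi_0)}$ of $\mathcal T$.

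The next claim is our sunflower lemma. The use of character sums to hit a prescribed value follows [11].

**Claim 8.** *If $\mathcal T$ is spread over $\kappa$, then the probability that $y$ satisfies $\kappa$ but no pattern of $\mathcal T$ is at most $2^{-(B-2)N}$.*

**Proof.** Let $\tau$ be uniform in $\mathcal T$. For each $y$,
$$\Pr_\tau[f_\tau=0]=q^{-|\Pi|}\sum_{c\in\mathbb F_q^\Pi}\mathbb E_\tau\,\psi(c\cdot f_\tau).$$
Suppose that $y$ satisfies $\kappa$. By A1, the term of $c$ depends only on the coset of $c$ modulo the functions that are constant on the classes of $\Pi_0$. It equals 1 on the zero coset. In general, its absolute value is $|\widehat{Z_c}(w)|$, where
$$Z_c=\sum_{I\in\Pi}c_I\mathbf 1_{T_I}$$
is a random short vector. So it suffices to show that, except for a fraction $2^{-(B-2)N}$ of the $w$, the sum of $|\widehat{Z_c}(w)|$ over the non-zero cosets is less than 1.

Fix a non-zero coset. Split each class of $\Pi_0$ according to the values of $c$, and let $\Pi_1$ be the normalisation of the result. Since $\Pi$ is normal, it refines $\Pi_1$. Let $\gamma=\operatorname{cost}(\Pi_1)-\operatorname{cost}(\Pi_0)$.

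*Case 1: $\gamma\ge k$.* Inside each union of $\kappa$, the level sets of $Z_c$ are the unions of the new classes. Hence $Z_c$ determines the pattern that $\tau$ induces on $\Pi_1$. By spreadness, each value of $Z_c$ has probability at most $p^k\le2^{-2\mu N}$. By Claim 7, $|\widehat{Z_c}(w)|\le2^{-\beta N}$ except with probability $2^{-(B-1)N}$.

*Case 2: $\gamma<k$.* Each big class of $\Pi_0$ then contains exactly one big class of $\Pi_1$. Let $J$ be the set of indices that are singletons in $\Pi_1$ but not in $\Pi_0$, and let $j=|J|$. Then $1\le j<k/2$. Choose the representative $c$ that vanishes on the big classes of $\Pi_1$ and on the singletons of $\Pi_0$. We get
$$Z_c=\sum_{i\in J}c_i\mathbf 1_{S_i},\qquad c_i\ne0\text{ for all }i\in J.$$
For $J'\subseteq J$, splitting the indices of $J'$ off $\Pi_0$ as singletons gives a normal partition and raises the cost by $2|J'|$. Hence $(S_i)_{i\in J'}$ takes each value with probability at most $p^{2|J'|}$.

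Let $Z$ be the sum of $\nu=\lfloor k/j\rfloor$ independent copies of $Z_c$. It has between $k/2$ and $k$ terms, so it is short. Fix a possible value of $Z$, and let $\mathcal R$ be the set of members in one outcome giving this value. In any outcome with the same value, each member outside $\mathcal R$ has total coefficient zero, by Claim 3b. If such a member appears, it therefore appears in at least two copies.

So at least half of the terms use a member of $\mathcal R$ or a member from an earlier copy, and each of these terms has at most $2k$ candidates. Choosing these terms and exposing the copies in order, we see that the value has probability at most
$$2^k(2kp^2)^{k/4}=(32kp^2)^{k/4}\le p^{k/4}\le2^{-2\mu N}.$$
Since $\widehat Z=\widehat{Z_c}^{\,\nu}$, Claim 7 gives
$$|\widehat{Z_c}(w)|\le2^{-\beta N/\nu}\le2^{-\beta\Delta j}\le h^{-3j},$$
except with probability $2^{-(B-1)N}$.

There are at most $q^r\le2^N$ cosets, so all these bounds hold together except with probability $2^{-(B-2)N}$. At most $(qr)^j$ cosets are in Case 2 with a given $j$. The sum is then at most
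$$q^r2^{-\beta N}+\sum_{j\ge1}(qr/h^3)^j<1.\qquad∎$$

From now on, fix a monotone network with $G\le2^N$ nodes, whose inputs say which members are available. As in [10], we discard a few negative inputs.

Start with the set $\Omega$ of all negative inputs. For a node $g$, a time $t\le G$ and a narrow pattern $\tau$, consider the set
$$\{y\in\Omega:\ y\text{ satisfies }\tau\text{ and }g^t(y)=0\}.\tag{4}$$
As long as one of these sets is non-empty and has probability at most $2^{-(B-2)N}$ in the original distribution, remove it from $\Omega$. Each triple $(g,t,\tau)$ is used at most once. By A3, the total probability removed is at most
$$G(G+1)\,2^{(C+1)N}\,2^{-(B-2)N}\le2^{1-N}<q^{-r}.$$
By A2, every narrow pattern is still satisfied by some $y\in\Omega$.

With $\Omega$ now fixed, we say that a narrow pattern $\tau$ *forces* $(g,t)$ if the set (4) is empty. By A1, the narrow refinements of $\tau$ then force $(g,t)$ too. A forcing pattern is *minimal* if it strictly refines no other pattern forcing $(g,t)$. Let $\mathcal B(g)$ be the set of patterns that are minimal for $(g,t)$ at some time $t\le G$.

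**Claim 9.** *For every node $g$, we have $|\mathcal B(g)|\le2^{3\eta N}$.*

**Proof.** We first fix a time $t$, a narrow pattern $\kappa$ on $\Pi_0$, and a normal partition $\Pi$ refining $\Pi_0$. Let $\mathcal T$ be the set of minimal patterns for $(g,t)$ that have partition $\Pi$ and refine $\kappa$. We show that
$$|\mathcal T|\le p^{\operatorname{cost}(\Pi_0)-\operatorname{cost}(\Pi)}.\tag{5}$$

Suppose not. For a pattern $\kappa'$ on a normal partition $\Pi'$ between $\Pi_0$ and $\Pi$, let $\mathcal T(\kappa')$ be the set of patterns of $\mathcal T$ that refine it. Choose $\kappa'$ maximising $|\mathcal T(\kappa')|\,p^{-\operatorname{cost}(\Pi')}$. This quantity exceeds $p^{-\operatorname{cost}(\Pi)}$ for $\kappa'=\kappa$, and is at most $p^{-\operatorname{cost}(\Pi)}$ when $\Pi'=\Pi$. So the maximiser has $\Pi'\ne\Pi$.

The pattern $\kappa'$ is narrow, and by maximality $\mathcal T(\kappa')$ is spread over it. An input of $\Omega$ with $g^t(y)=0$ satisfies no pattern of $\mathcal T$. By Claim 8, the set (4) for $\kappa'$ has probability at most $2^{-(B-2)N}$, so it is empty by the construction of $\Omega$. Thus $\kappa'$ forces $(g,t)$, which contradicts the minimality of the patterns of $\mathcal T(\kappa')$. This proves (5).

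We now let the time vary. At time 0, the only minimal pattern is the *trivial* one, which has a single class. Since $g^{t+1}\le g^t$, a pattern forcing $(g,t+1)$ also forces $(g,t)$.

Let $\tau$ be minimal for the first time at time $t+1$. It strictly refines some pattern $\kappa$ that is minimal at time $t$, and we choose one such $\kappa$ as its *parent*. The parent does not force $(g,t+1)$. Hence $t+1$ is the first time at which $\kappa$ stops forcing, and all the children of $\kappa$ are minimal at this same time. So (5) bounds the number of children of $\kappa$ with a given partition.

Every pattern of $\mathcal B(g)$ descends from the trivial pattern along a chain of strictly finer partitions. For a given chain, the bounds (5) multiply to at most $p^{-2r}$. A chain is a subset of a maximal chain of partitions, which is described by $r-1$ merges, so there are at most $(2r^2)^r\le p^{-r}$ chains. Therefore $|\mathcal B(g)|\le p^{-3r}\le2^{3\eta N}$. ∎

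**Claim 10.** *A monotone network that returns 1 on all positive inputs and 0 on all negative inputs has at least $2^{(1-7\eta-3H(\eta)-o(1))N}$ nodes.*

**Proof.** We may assume that $G\le2^N$. Call $x\in X$ *exceptional* if, for some node $g_1\wedge g_2$, it matches patterns $\tau_1\in\mathcal B(g_1)$ and $\tau_2\in\mathcal B(g_2)$ such that the coarsest common refinement of their partitions has no giant class.

All the tuples matching such a pair match one and the same wide pattern, whose unions are the intersections of those of $\tau_1$ and $\tau_2$. By Claims 4 and 9, the fraction of exceptional tuples is at most
$$G\cdot2^{6\eta N}\cdot2^{-(1-\eta-3H(\eta)-o(1))N}.$$
It thus suffices to show that every tuple is exceptional.

Suppose that $x$ is not. We prove by induction on $t$ that, if $g^t(x)=1$, then $x$ matches a pattern forcing $(g,t)$. At time 0, and for the constant 1, the trivial pattern works. Three cases remain.

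*Input node.* The node tests a member $S_i$ of $x$. The pattern of $x$ on $\{\{i\},[r]\setminus\{i\}\}$ is narrow. It is satisfied exactly when $w(S_i)=b_i$, that is, when $S_i$ is available in $y$.

*Disjunction.* One argument has value 1 on $x$ at time $t-1$. The pattern obtained for it also forces $(g,t)$.

*Conjunction.* Both arguments have value 1 on $x$ at time $t-1$. So $x$ matches a forcing pattern for each of them, and hence a minimal one. Let $\Pi$ be the coarsest common refinement of the two partitions. Since $x$ is not exceptional, $\Pi$ has a giant class. Then $x[\Pi^*]$ is narrow and refines both patterns, so it forces $(g,t)$.

Some narrow pattern therefore forces the output at time $G$. This pattern is satisfied by some $y\in\Omega$, on which the network returns 1. This is a contradiction. ∎

## 5 Size of the decompositions of sortedness constraints

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$ such that the following holds for all large $n$ and all $L\ge n^{c_\varepsilon}$. Consider* sort$(U,V)$, sort$(U,V,P)$ *or* keysorting$(U,V,1,P)$*, with $n$ variables in each list and values in $[1..L]$. Every CNF decomposition, every table decomposition, and every monotone circuit deciding from the bits $[t\in Dom(z)]$ whether a support exists, has size at least $(2-\varepsilon)^n$. This remains true if correctness is required only when the domains in $U$ are pairwise disjoint.*

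**Proof.** Choose $\eta$ such that $2^{1-7\eta-3H(\eta)}>2-\varepsilon/2$. Given $n$, take the largest $h$ with $r(\Delta+2\ell)\le n$. This quantity is asymptotic to $(1-\eta)N$, and $N$ is asymptotic to $(3/\beta)h\log h$. Hence $N\ge n$ for large $n$.

Complete the instance of Section 3 to $n$ variables in each list by adding pairs of new variables, each pair forming one new letter at the end of $W$. Claim 5 still holds. The word has at most $nK\le n^{\ell+1}$ letters. Since $\ell$ is bounded in terms of $\eta$, this is at most $n^{c_\varepsilon}$ for a suitable constant.

If $P$ is present, give its variables the domain $[1..n]$. The domains in $U$ are disjoint, so the values of $U$ are distinct and their sorting permutation is stable. The three constraints therefore have supports for the same sets $\mathcal A$.

Take a decomposition or a circuit of size $s$, and view it as a network, using Claim 1. On the instances $\mathcal I(\mathcal A)$, each bit $[t\in Dom(z)]$ is a constant or the availability of one member. Conjoin the output with the test that no domain is empty. We obtain a network with $O(s)+n^{O(1)}$ nodes that accepts all positive inputs and rejects all negative ones. By Claim 10 it has at least $(2-\varepsilon/2)^n$ nodes, so $s\ge(2-\varepsilon)^n$ for large $n$. ∎

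**Corollary 1.** *If $L=n^{\omega(1)}$ and $L=2^{o(n)}$, then the smallest CNF decomposition of each of the three constraints has size $2^{(1+o(1))n}$. In particular, for no $a<2$ do these constraints have CNF decompositions of size $a^n(nL)^{O(1)}$ for all $n$ and $L$.*

**Proof.** For every fixed $\varepsilon$, Theorem 1 applies once $n$ is large. Claim 2 gives the matching upper bound. ∎

## 6 Conclusion

For decompositions that detect every failure, the hardness of the sortedness constraints has exponential base exactly 2. No complexity assumption is needed, and the bound holds in the case of disjoint domains considered by Rusu. It applies in particular to every decomposition that enforces domain consistency.

Our degree $c_\varepsilon$ grows very quickly as $\varepsilon$ decreases. We do not know whether a fixed polynomial range of values already requires size $2^{n-o(n)}$, or whether the base tends to 2 for domains of large constant size. The optimal running time of propagators that are not monotone networks is also left open.

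## References

[1] N. Alon, R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.

[2] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 2021.

[3] R. Anstee, L. Rónyai, A. Sali. Shattering news. *Graphs and Combinatorics* 18, 2002.

[4] N. Beldiceanu, M. Carlsson, P. Flener, X. Lorca, J. Pearson, T. Petit, C. Prud'homme. A modelling pearl with sortedness constraints. *GCAI*, 2015.

[5] C. Bessiere, G. Katsirelos, N. Narodytska, T. Walsh. Circuit complexity and decompositions of global constraints. *IJCAI*, 2009.

[6] H. Bodlaender, S. Thomassé, A. Yeo. Kernel bounds for disjoint cycles and disjoint paths. *Theoretical Computer Science* 412, 2011.

[7] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.

[8] L. Chen, Y. Mao, G. Zhang. Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587, 2026.

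[9] M. Cygan et al. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms* 12, 2016.

[10] A. Garg, M. Göös, P. Kamath, D. Sokolov. Monotone circuit lower bounds from resolution. *Theory of Computing* 16, 2020.

[11] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[12] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica* 8, 1977.

[13] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29, 1982.

[14] T. Koana, S. Kumabe, J. Nederlof. Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927, 2026.

[15] K. Mehlhorn, S. Thiel. Faster algorithms for bound-consistency of the sortedness and the alldifferent constraint. *CP*, 2000.

[16] W. Older, G. Swinkels, M. van Emden. Getting to the real problem: experience with BNR Prolog in OR. *Practical Application of Prolog*, 1995.

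[17] A. Razborov. Lower bounds on monotone complexity of the logical permanent. *Matematicheskie Zametki* 37, 1985.

[18] I. Rusu. NP-hardness of sortedness constraints. arXiv:1506.02442, 2015.

[19] J. Zhou. A constraint program for solving the job-shop problem. *CP*, 1996.
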